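\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bel}{\mathbf{b}}
\newcommand{\apx}{\mathbf{b}^{\mathsf{apx}}}
\newcommand{\pilat}{\pi^{\mathsf{latent}}}
\newcommand{\pif}{\pi^{\mathtt{F}}}
\newcommand{\forward}{\texttt{Forward}}

\title{Why Do Beliefs Contract?\\ A Counting Proof for Perturbed Block MDPs}
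\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially observable reinforcement learning is much easier when a short window
of observations can stand in for the full history. Song, Rohatgi, Singh and
Bagnell proved that this happens in the \emph{perturbed Block MDP}, where each
observation identifies the latent state unless it is corrupted, which occurs
with probability $\delta$. They showed that beliefs contract at rate
$\sqrt{8\delta}$ per step, and deduced a guarantee for expert distillation under
deterministic dynamics. We derive both theorems from one observation: two
explanations of the same $L$ observations that never agree on the state must
together declare at least $L$ corruptions. This gives \textbf{(1)} a short proof
of belief contraction, with no potential function and no induction over time,
which attains the optimal rate $2\sqrt{\delta(1-\delta)}$ for $\delta\le1/2$; and
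\textbf{(2)} a proof of the distillation guarantee that needs no martingale
analysis.
\end{abstract}

\section{Introduction}

An agent that cannot see the state of its environment must infer it from past
actions and observations. In practice it usually keeps only the last $L$ of
them. The standard justification is \emph{belief contraction}, or filter
stability: after $L$ steps, the posterior on the state hardly depends on the
prior \citep{gmr}.

\paragraph{Contraction under small observation noise.}
\citet{song} introduced the $\delta$-perturbed Block MDP in order to compare
reinforcement learning with distillation of an expert who sees the state. Their
main structural result (their Theorem~3.2, in general form Theorem~D.1) is belief
contraction at rate $\sqrt{8\delta}$ for arbitrary dynamics. Their main
algorithmic consequence (their Theorem~4.1, in general form Theorem~E.1) bounds
the error of distillation for deterministic dynamics.

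The original proofs, which are the only ones we know, follow the belief through
one Bayes update at a time. Total variation need not shrink enough in a single
update, so they track the square root of the product of total variation and a
density ratio. For distillation they track a second potential, using a one-step
tail bound and a supermartingale inequality. It is natural to ask:
\emph{is there a direct reason for the factor $\delta^{L/2}$?} We find one by
looking at the whole window at once.

\paragraph{Our contributions.}
\begin{enumerate}
\item We prove belief contraction (Theorem~\ref{thm:contract}) by drawing two
hidden paths from the same posterior. Pairs that meet cancel by symmetry, and
pairs that do not meet are rare by a binomial estimate. The resulting bound
implies the original one for all parameters, and its rate is optimal.
\item We prove the distillation guarantee (Theorem~\ref{thm:distill}) from the
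same estimate, with smaller and explicit constants.
\end{enumerate}
The proofs are self-contained and use no lemma of \citet{song}. Comparing two
copies of the hidden chain is an established method in filtering
\citep{dmr,dglm}. What we add is the count of corruptions, which removes the
need for any condition on the transitions.

\section{Preliminaries}\label{sec:prelim}

We work with a POMDP of horizon $H$ whose state, action and observation spaces
are finite. The state space at step $h$ is $\cS_h$, and $S:=\max_h|\cS_h|$. At
step $h$ the environment draws $s_h\sim\bbP_h(\cdot\mid s_{h-1},a_{h-1})$ and
$x_h\sim\bbO_h(\cdot\mid s_h)$. The agent then plays $a_h$ and earns
$R_h(s_h,a_h)$. We include a dummy step $0$ with one state and one action, so
that $\bbP_1$ is the initial distribution. The transitions are
\emph{deterministic} if $\bbP_2,\dots,\bbP_H$ are; the initial state may still be
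random.

An \emph{executable} policy draws $a_h$ from a distribution determined by the
history $(x_{1:h},a_{1:h-1})$. A \emph{latent} policy draws it from a
distribution determined by $s_h$. We write $\bbP^\pi$ and $\E^\pi$ for the law of
the trajectory under $\pi$ and its expectation. The total reward lies in $[0,1]$,
its mean is $J(\pi)$, and $\pi^\star$ is an optimal executable policy.

\begin{definition}[\citealp{song}]
For $\delta\in[0,1]$, a POMDP is a \emph{$\delta$-perturbed Block MDP} if
$\bbO_h=(1-\delta)\widetilde\bbO_h+\delta E_h$ for every $h$, where $E_h$ is any
emission kernel and the distributions $\widetilde\bbO_h(\cdot\mid s)$,
$s\in\cS_h$, have pairwise disjoint supports.
\end{definition}

\paragraph{Belief states.}
For $0\le t<h$, the \emph{window} from $t$ to $h$ is $y=(x_{t+1:h},a_{t:h-1})$.
Given a prior $\cD$ on $\cS_t$, unrolling the Bayes recursion gives the
\emph{approximate belief}
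\begin{equation}\label{eq:belief}
\apx_h(y;\cD)(s_h)\;\propto\;\sum_{s_{t:h-1}}\cD(s_t)\prod_{k=t+1}^h
\bbP_k(s_k\mid s_{k-1},a_{k-1})\,\bbO_k(x_k\mid s_k).
\end{equation}
It is arbitrary if the right side vanishes identically. If the environment starts
at $s_t\sim\cD$ and the policy is executable, then \eqref{eq:belief} is the
conditional law of $s_h$ given $y$: the action probabilities do not involve the
states, so they cancel in Bayes' rule. The \emph{true belief} $\bel_h$ is the
case $t=0$. Splitting its sum at an intermediate step $t$ shows that, for
$\tau=(x_{1:t},a_{1:t-1})$ and $(\tau,y)$ of positive probability,
\begin{equation}\label{eq:split}
\bel_h(\tau,y)=\apx_h\bigl(y;\bel_t(\tau)\bigr).
\end{equation}

\paragraph{Additional notation.}
Let $\TV(p,q):=\frac12\|p-q\|_1$. For $b\ll\cD$, let
$\chi^2(b\|\cD):=\E_{s\sim\cD}[(b(s)/\cD(s)-1)^2]$, and let $\|b/\cD\|_\infty$ be
the largest density ratio on the support of $\cD$. Our rate is
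\[
\rho:=\begin{cases}2\sqrt{\delta(1-\delta)}&\text{if }\delta\le1/2,\\
1&\text{otherwise,}\end{cases}
\qquad\text{so that always }\rho\le\sqrt{4\delta}.
\]

\paragraph{Appendices.}
Appendix~\ref{app:related} discusses related work. Appendices~\ref{app:contract}
and~\ref{app:distill} contain the proofs.

\section{Beliefs Contract Because Posterior Paths Meet}

The first theorem compares two filters that read the same window, one started
from the correct prior $b$ and one from another prior $\cD$.

\begin{theorem}[Proved in Appendix~\ref{app:thm}]\label{thm:contract}
In a $\delta$-perturbed Block MDP, fix an executable policy $\pi$, steps
$1\le t<h=t+L\le H$, a history $\tau=(x_{1:t},a_{1:t-1})$, and distributions
$b\ll\cD$ on $\cS_t$. Let $y$ be the window from $t$ to $h$, and let $\E_b$
denote expectation when $s_t\sim b$ and $\pi$ continues from $\tau$. Then
\begin{equation}\label{eq:main}
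\E_b\bigl[\TV\bigl(\apx_h(y;b),\apx_h(y;\cD)\bigr)\bigr]
\le\rho^L\sqrt{\chi^2(b\|\cD)}.
\end{equation}
In particular, if $\tau$ has positive probability under $\pi$ and
$b=\bel_t(\tau)$, then
\begin{equation}\label{eq:cond}
\E^\pi\bigl[\|\bel_h(\tau,y)-\apx_h(y;\cD)\|_1\bigm|\tau\bigr]
\le2\min\Bigl\{1,\,(4\delta)^{L/2}\sqrt{\TV(b,\cD)\,\|b/\cD\|_\infty}\Bigr\}.
\end{equation}
Averaged over $\tau$, the belief contraction error satisfies
\begin{equation}\label{eq:unif}
\varepsilon_h^{\mathsf{contract}}(\pi;L)
:=\E^\pi\bigl[\|\bel_h(\tau,y)-\apx_h(y;\mathsf{unif}(\cS_t))\|_1\bigr]
\le2\min\bigl\{1,\sqrt S\,(4\delta)^{L/2}\bigr\}.
\end{equation}
\end{theorem}

Theorem~3.2 of \citet{song} is \eqref{eq:cond} and \eqref{eq:unif} with $8\delta$
in place of $4\delta$. Their Theorem~D.1, for arbitrary $b$, follows from
\eqref{eq:main}, the trivial bound $\TV\le1$, and
\begin{equation}\label{eq:chi}
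\chi^2(b\|\cD)=\sum_{s:\,\cD(s)>0}\frac{b(s)}{\cD(s)}\bigl(b(s)-\cD(s)\bigr)
\le\|b/\cD\|_\infty\,\TV(b,\cD).
\end{equation}

The idea of the proof is as follows. A \emph{hidden path} lists the states and
says which observations were corrupted. Given $y$, draw a second hidden path from
the posterior. If the two paths ever share a state, exchanging their futures
shows that the pair contributes nothing to the error. If they never do, then at
each step one of them calls the observation corrupted, so one of them has at
least $L/2$ corruptions. But on average over $y$, each path's corruptions are
independent coin flips of bias $\delta$. The factor $\rho^L$ is the Chernoff
bound for $L/2$ heads in $L$ such flips.

\begin{example}[The rate is optimal]
Let $0<\delta\le1/2$. Take one action and a state in $\{0,1\}$ that never changes,
and let each observation be the state flipped with probability $\delta$. Let $b$
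be the point mass at $0$ and let $\cD$ be uniform, so $\chi^2(b\|\cD)=1$. If $L$
is even and exactly $L/2$ observations are flipped, the two beliefs are at
distance $1/2$. So the left side of \eqref{eq:main} is at least
$\frac12\binom{L}{L/2}(\delta(1-\delta))^{L/2}\ge\rho^L/(2L+2)$.
\end{example}

\paragraph{Comparison with the original proof.}
\citet{song} prove data processing for both factors of their potential, estimate
the effect of a Bayes update on each factor, combine the estimates under a square
root, and iterate (their Lemmas~C.1, D.1 and~D.2, Corollary~D.1 and Theorem~D.1).
The proof here has none of these steps, and it never estimates a normalizing
constant. It consists of one symmetry and one application of Cauchy--Schwarz.

\section{The Same Count Controls Distillation}

Under deterministic transitions, two paths that meet stay together. So the count
also shows that the true belief concentrates on the true state.

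\begin{proposition}[Proved in Appendix~\ref{app:decode}]\label{prop:decode}
In a $\delta$-perturbed Block MDP with deterministic transitions, every
executable policy $\pi$ and step $1\le h\le H$ satisfy
\[
\E^\pi\bigl[1-\bel_h(x_{1:h},a_{1:h-1})(s_h)\bigr]\le\min\{2\delta,\rho^h\}.
\]
\end{proposition}

The left side dominates the decodability error $\E^\pi[1-\|\bel_h\|_\infty]$. That
error therefore decays as $(4\delta)^{h/2}$, compared with $(C\delta)^{(h-1)/6}$
in Proposition~4.1 of \citet{song}.

\paragraph{\forward{} with $L$-step random actions.}
\citet{song} distill a latent policy $\pilat$ with a variant of the \forward{}
algorithm of \citet{ross}. In the infinite-sample limit, its output $\pif$ is
defined for $h=1,\dots,H$ in turn. Put $t=\max\{h-L,0\}$ and let $y_h$ be the
window from $t$ to $h$. Let $\nu_h$ be the policy that follows $\pif$ before step
$t$ and acts uniformly at random from step $t$ on. Then $\pif_h$ is any
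conditional distribution $p(a\mid y_h)$ that maximizes
\begin{equation}\label{eq:forward}
\E^{\nu_h}\,\E_{a\sim\pilat_h(\cdot\mid s_h)}\bigl[\log p(a\mid y_h)\bigr].
\end{equation}

\begin{theorem}[Proved in Appendix~\ref{app:distill}]\label{thm:distill}
In a $\delta$-perturbed Block MDP with deterministic transitions, for every
integer $L\ge1$ and latent policy $\pilat$,
\[
J(\pilat)-J(\pif)\le\TV\bigl(\bbP^{\pilat},\bbP^{\pif}\bigr)
\le12\delta+H\sqrt S\,(4\delta)^{L/2}.
\]
If $\pilat$ is an optimal latent policy, then also
$J(\pi^\star)-J(\pif)\le J(\pilat)-J(\pif)$.
\end{theorem}

\paragraph{Comparison with the original proof.}
The original bound is $O(\delta)+2H\sqrt S(8\delta)^{L/2}$. Its decodability
input rests on a supermartingale inequality and a second one-step analysis
(Lemmas~C.5 and~D.3, Corollary~D.2 and Proposition~D.1 of \citealp{song}). All of
this is replaced by the few lines of Appendix~\ref{app:decode}. We also couple
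the learner directly to the expert, which avoids the intermediate policy of
their Lemmas~E.1--E.3.

\section{Limitations and future work}

The argument needs uncorrupted observations to identify the state, and it gives
decay only for $\delta<1/2$. It does not recover the contraction theorem of
\citet{gmr} for all $\gamma$-observable POMDPs, and a similar proof of that
theorem would be interesting. We have not revisited the sample-complexity
analyses or the experiments of \citet{song}. Theorem~\ref{thm:contract} can be
substituted wherever those analyses invoke belief contraction in perturbed Block
MDPs.

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Short memory in POMDPs.}
\citet{gmr} prove contraction in $\gamma$-observable POMDPs by a one-step
potential argument, which \citet{song} adapt to small noise. Recently,
\citet{djs} used hidden Bernoulli variables, marking the steps at which the state
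is revealed, to plan under a weaker decodability assumption. Their planner tracks
the time of the last such step and does not rely on filter stability.

\paragraph{Two copies of the hidden chain.}
Doubling and coupling arguments for filters appear in \citet{kv}, \citet{dmr} and
\citet{dglm}. The last two are closest to our proof. \citet{dmr} couple two
copies of the chain conditioned on the observations. \citet{dglm} count the steps
at which both copies lie near the observation. They assume a local Doeblin
condition on the transitions and bound the normalizing constants from below. In
our setting two uncorrupted copies coincide exactly, and averaging over the
observations removes the normalizing constants.

\paragraph{Standard tools.}
Exchanging two paths after they first meet is the device behind Doeblin's
coupling and the formula of \citet{km}. The fact that a posterior sample has the
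same joint law with the data as the truth is called the Nishimori identity in
statistical physics \citep{zk}. Reweighting by the likelihood ratio of the priors
is standard in filter stability, and \citet{kim} combine it with Cauchy--Schwarz
and the $\chi^2$-divergence. The exponential weight in Lemma~\ref{lem:meet} is
Chernoff's.

\section{Proofs for the Perturbed Block MDP}\label{app:contract}

We first construct the two paths and show that they are likely to meet. We then
deduce Theorem~\ref{thm:contract} and Proposition~\ref{prop:decode}.

\subsection{Two Posterior Paths}\label{app:paths}

Fix an executable policy $\pi$, a window of length $L\ge1$, the history before
it, and a prior $\cD$ on its starting state. Renumber its steps as $0,\dots,L$
and start from $s_0\sim\cD$. Generate each $x_k$ by flipping a fresh coin
$c_k\sim\mathrm{Bernoulli}(\delta)$, then sampling from
$\widetilde\bbO_k(\cdot\mid s_k)$ if $c_k=0$ and from $E_k(\cdot\mid s_k)$ if
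$c_k=1$. Write $G_k(c_k,x_k\mid s_k)$ for this joint kernel. The hidden path
$\omega=(s_{0:L},c_{1:L})$ and the window $y$ have law
\begin{equation}\label{eq:law}
Q(\omega,y)=\pi(y)\,\cD(s_0)\prod_{k=1}^L
\bbP_k(s_k\mid s_{k-1},a_{k-1})\,G_k(c_k,x_k\mid s_k),
\end{equation}
where $\pi(y)$ is the product of the action probabilities.

Given $y$, draw $\omega'=(s'_{0:L},c'_{1:L})$ from $Q(\cdot\mid y)$, independently
of $\omega$. Below, unadorned $\E$ and $\Pr$ refer to the joint law
$Q(\omega,y)Q(\omega',y)/Q(y)$. Note that $(\omega',y)$ has the same law as
$(\omega,y)$. Let
\[
W:=\{s_k\ne s'_k\text{ for all }1\le k\le L\}
\]
be the event that the paths never meet.

\begin{lemma}\label{lem:meet}
Every real function $g$ of the starting state satisfies
$\E\bigl[|g(s_0)|\,\one_W\bigr]\le\rho^L\sqrt{\E[g(s_0)^2]}$.
\end{lemma}

\begin{proof}
If $c_k=c'_k=0$, then $x_k$ lies in the supports of both
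$\widetilde\bbO_k(\cdot\mid s_k)$ and $\widetilde\bbO_k(\cdot\mid s'_k)$, so
$s_k=s'_k$. Hence on $W$ the counts $N=\sum_kc_k$ and $N'=\sum_kc'_k$ satisfy
$N+N'\ge L$. The count $N$ is $\mathrm{Binomial}(L,\delta)$ and independent of
$s_0$, and $N'$ has the same law as $N$. So for any $\lambda\ge1$,
Cauchy--Schwarz gives
\[
\E\bigl[|g(s_0)|\,\one_W\bigr]
\le\lambda^{-L}\,\E\bigl[|g(s_0)|\lambda^{N}\cdot\lambda^{N'}\bigr]
\le\Bigl(\frac{1-\delta+\delta\lambda^2}{\lambda}\Bigr)^{L}\sqrt{\E[g(s_0)^2]}.
\]
Take $\lambda=\sqrt{(1-\delta)/\delta}$ if $0<\delta\le1/2$, take $\lambda=1$ if
$\delta>1/2$, and let $\lambda\to\infty$ if $\delta=0$.
\end{proof}

\subsection{Belief Contraction}\label{app:thm}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Apply the construction above to the window from $t$ to $h$. Write
$u_y=\apx_h(y;b)$, $v_y=\apx_h(y;\cD)$ and $B_y=\{s:u_y(s)>v_y(s)\}$, so that
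$\TV(u_y,v_y)=u_y(B_y)-v_y(B_y)$. Let $f=b/\cD$ on the support of $\cD$.

Replacing the prior $\cD$ by $b$ multiplies \eqref{eq:law} by $f(s_0)$. With
prior $b$, the law of $s_L$ given $y$ is $u_y$. With prior $\cD$, the law of
$s'_L$ given $(\omega,y)$ is $v_y$. Therefore
\[
\E_b[u_y(B_y)]=\E\bigl[f(s_0)\one\{s_L\in B_y\}\bigr],\qquad
\E_b[v_y(B_y)]=\E\bigl[f(s_0)\one\{s'_L\in B_y\}\bigr].
\]
Put $Z=\one\{s_L\in B_y\}-\one\{s'_L\in B_y\}$. Since $(\omega,y)$ and
$(\omega',y)$ have the same law, $\E[Z]=0$. Thus
\begin{equation}\label{eq:identity}
\E_b[\TV(u_y,v_y)]=\E\bigl[(f(s_0)-1)\,Z\bigr].
\end{equation}

Outside $W$, let $k\ge1$ be the first step with $s_k=s'_k$, and exchange
$(s_j,c_j)$ with $(s'_j,c'_j)$ for all $j>k$. This is an involution of the
complement of $W$. It preserves probabilities, because by \eqref{eq:law} it only
permutes the factors of $Q(\omega,y)Q(\omega',y)$. It fixes $s_0$ and $y$ and
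interchanges the values of $s_L$ and $s'_L$, so it sends $Z$ to $-Z$. Hence the
complement of $W$ contributes zero to \eqref{eq:identity}. As $|Z|\le1$,
Lemma~\ref{lem:meet} gives
\[
\E_b[\TV(u_y,v_y)]\le\E\bigl[|f(s_0)-1|\,\one_W\bigr]
\le\rho^L\sqrt{\chi^2(b\|\cD)},
\]
which is \eqref{eq:main}.

Under $\bbP^\pi$, the law of $s_t$ given $\tau$ is $\bel_t(\tau)$. So
\eqref{eq:cond} follows from \eqref{eq:main}, \eqref{eq:split}, \eqref{eq:chi} and
$\TV\le1$. For uniform $\cD$ we have $\|b/\cD\|_\infty\le S$, and averaging
\eqref{eq:cond} over $\tau$ gives \eqref{eq:unif}.
\end{proof}

\subsection{Approximate Decodability}\label{app:decode}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
Apply the construction of Appendix~\ref{app:paths} to the window from the dummy
step $0$ to $h$. Given $(\omega,y)$, the state $s'_h$ has law $\bel_h(y)$, so the
quantity to be bounded is $\Pr[s_h\ne s'_h]$. This event forces $c_h=1$ or
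$c'_h=1$, so its probability is at most $2\delta$. Both paths use the same
actions, so by determinism they stay together once they meet at a step $k\ge1$.
Hence $\Pr[s_h\ne s'_h]\le\Pr[W]\le\rho^h$, by Lemma~\ref{lem:meet} with $g=1$.
\end{proof}

\section{Proofs for Expert Distillation}\label{app:distill}

The learned policy guesses the state and plays the expert's action for that
guess. It therefore suffices to bound the probability of a wrong guess.

\begin{proof}[Proof of Theorem~\ref{thm:distill}]
For each $h$, put $t=\max\{h-L,0\}$, let $d_t$ be the law of $s_t$ under $\pif$,
and let $v_h=\apx_h(y_h;d_t)$.

\textbf{Step 1: reduce to guessing the state.}
Under $\nu_h$, the state $s_t$ has law $d_t$ and the actions from step $t$ on are
uniform. So $v_h$ is the law of $s_h$ given $y_h$ under $\nu_h$. Expected
log-likelihood is maximized exactly by the true conditional law, so
\eqref{eq:forward} gives
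\[
\pif_h(\cdot\mid y_h)=\sum_sv_h(s)\,\pilat_h(\cdot\mid s)
\]
at every window of positive probability under $\nu_h$. These include all windows
of positive probability under $\pif$, because uniform actions have full support.

We may thus run $\pif$ by drawing $\hat s_h\sim v_h$ and then
$a_h\sim\pilat_h(\cdot\mid\hat s_h)$. Couple this run with a run of $\pilat$ that
copies it until the first $h$ with $\hat s_h\ne s_h$, and proceeds independently
from action $a_h$ on. A union bound gives
\[
\TV\bigl(\bbP^{\pilat},\bbP^{\pif}\bigr)\le\sum_{h=1}^He_h,
\qquad e_h:=\E^{\pif}[1-v_h(s_h)].
\]

\textbf{Step 2: the steps $h\le L$.}
We may assume $\delta\le1/12$, since otherwise the claimed bound exceeds $1$.
Then $\rho^2\le4\delta$ and $\rho\le3/5$. For $h\le L$, the belief $v_h$ is the
true belief, so Proposition~\ref{prop:decode} gives
\[
\sum_{h\le\min\{L,H\}}e_h\le2\delta+\frac{\rho^2}{1-\rho}\le12\delta.
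\]

\textbf{Step 3: the steps $h>L$.}
Condition on the history $(x_{1:t},a_{1:t-1})$ and on $s_t=s$, where $d_t(s)>0$.
Apply \eqref{eq:main} with $\cD=d_t$ and with $b$ the point mass at $s$, for which
$\chi^2(b\|d_t)\le1/d_t(s)$. By determinism, $\apx_h(y_h;b)$ is the point mass at
$s_h$, and its total variation distance from $v_h$ is $1-v_h(s_h)$. Averaging
over the history and $s$,
\[
e_h\le\rho^L\sum_s\sqrt{d_t(s)}\le\sqrt S\,(4\delta)^{L/2}.
\]
Summing over $h$ proves the bound on total variation.

\textbf{Step 4: values.}
The total reward lies in $[0,1]$, so
$J(\pilat)-J(\pif)\le\TV(\bbP^{\pilat},\bbP^{\pif})$. Finally, let $V_h$ be the
optimal value function of the latent MDP, with $V_{H+1}=0$. For every $s$ and $a$,
\[
R_h(s,a)+\E[V_{h+1}(s_{h+1})\mid s_h=s,a_h=a]\le V_h(s).
\]
Taking expectations under $\pi^\star$ and summing over $h$ gives
$J(\pi^\star)\le\E_{s_1\sim\bbP_1}[V_1(s_1)]$. The right side equals $J(\pilat)$
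when $\pilat$ is optimal.
\end{proof}

\end{document}
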